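# k,l-Substitutable Context-Free Languages Are Deterministic but Need Not Be NTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) showed that the $k,l$-substitutable context-free languages are efficiently identifiable in the limit from positive data. He conjectured that they are all NTS languages, and left open the problem of describing them by a class of grammars. This paper refutes the conjecture for all $k,l\ge1$. The counterexample also separates NTS languages from pre-NTS and Clark-congruential languages, which refutes a conjecture of Clark (2010). On the positive side, we prove for all $k,l\ge0$ that every $k,l$-substitutable context-free language is deterministic, and that $k,l$-substitutability is decidable for unambiguous grammars. Hence each class in the hierarchy is generated by a decidable set of LR(1) grammars.

## 1 Introduction

Distributional learning infers a grammar by observing which strings occur in which contexts. Clark and Eyraud [7] turned this idea into a polynomial-time learner for the *substitutable* context-free languages. Yoshinaka [21] extended their result to the *$k,l$-substitutable* context-free languages ($k,l$-SCFLs), in which

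$$x_1vy_1uz_1,\ x_1vy_2uz_1,\ x_2vy_1uz_2\in L\quad\text{implies}\quad x_2vy_2uz_2\in L$$

whenever $|v|=k$ and $|u|=l$. The model for this hierarchy was Angluin's hierarchy of $k$-reversible regular languages [1]. Her classes, however, are given by a decidable condition on deterministic automata. The $k,l$-SCFLs are given only by a closure property, which is undecidable for context-free grammars. We thus know how to learn these languages while knowing little about what they are.

Yoshinaka [21] left two questions on this point. One is his conjecture that every $k,l$-SCFL is an NTS language, extending the conjecture of Clark and Eyraud for $k=l=0$. The other is to find a grammatical characterization of the classes. The conjecture is attractive because NTS grammars have a deterministic parser [4], and because they make constituency independent of context, as a distributional learner would wish. Group theory also supports it: the word problem of a group is substitutable, and it is NTS whenever it is context-free [3, 16].

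Later work placed the question in a wider setting. We have

$$\text{NTS}\ \subseteq\ \text{pre-NTS}\ \subseteq\ \text{Clark-congruential},$$

and the last class contains all $k,l$-SCFLs (see Kuriyama [14]). Clark [5] conjectured that the three classes coincide. Equivalence is decidable for pre-NTS grammars (Autebert and Boasson [2]) and for Clark-congruential grammars (Kanazawa and Kappé [12]). The latter paper lists as open whether either inclusion is strict, and whether the two larger classes are deterministic. To our knowledge, it was not even known whether every $k,l$-SCFL is unambiguous.

This paper proves the following.

1. Some $1,1$-SCFL is pre-NTS but not NTS (Theorem 1). So Yoshinaka's conjecture fails for all $k,l\ge1$, and Clark's conjecture fails too.
2. For all $k,l\ge0$, every $k,l$-SCFL is deterministic (Theorem 2). So the main consequence of Yoshinaka's conjecture does hold.
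3. It is decidable whether an unambiguous grammar generates a $k,l$-substitutable language (Theorem 3). With Theorem 2, this gives a decidable set of grammars that generate exactly the $k,l$-SCFLs.

We do not settle the NTS conjecture when $k=0$ or $l=0$.

## 2 Definitions

Our notation mostly follows [21]. $\Sigma$ is a finite alphabet, $\lambda$ is the empty string, and $w^R$ is the reversal of $w$. Strings are ordered by $\prec$, first by length and then lexicographically. As in [21], the languages whose substitutability we study do not contain $\lambda$.

Fix a language $L$. A *context* is a pair of strings $\langle x,z\rangle$, and its length is $|xz|$. It is *applicable* to $y$ if $xyz\in L$. Two strings are *congruent*, written $y\equiv y'$, if the same contexts are applicable to them. Two contexts are *equivalent* if they are applicable to the same strings.

For a context-free grammar (CFG) $G=\langle\Sigma,V,P,S\rangle$, let $\mathcal L(G,A)=\{w\in\Sigma^*\mid A\Rightarrow^*w\}$ and $\mathcal L(G)=\mathcal L(G,S)$. We assume that grammars have no useless nonterminals. So for each $A\in V$, some context is applicable in $\mathcal L(G)$ to all strings of $\mathcal L(G,A)$. A *phrase* of $G$ is a nonempty terminal string derivable from a nonterminal.

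**Definition 1 ([2, 4, 5]).** A CFG $G$ is

- *NTS* if, for all $A,B\in V$, $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$;
- *pre-NTS* if, for all $A\in V$, every terminal string obtained from $A$ by applying rules forwards and backwards is in $\mathcal L(G,A)$;
- *Clark-congruential* if, for all $A\in V$, the strings of $\mathcal L(G,A)$ are congruent with respect to $\mathcal L(G)$.

A language has one of these properties if some grammar for it does.

Deleting useless nonterminals preserves the NTS property. The literature allows an NTS grammar to have several start symbols, and our negative result covers that case as well.

A language is *deterministic* if a deterministic pushdown automaton (DPDA) accepts it. In a *multitape automaton*, each transition reads one letter from one of the tapes. Such an automaton is *unambiguous* if no tuple of strings has two accepting runs.

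We use three standard facts about languages without $\lambda$. From a DPDA one can compute an unambiguous grammar in Chomsky normal form. One can also compute such a grammar for the intersection of a regular set with the language of an unambiguous CFG [9]. Every context-free language has a grammar in *double Greibach normal form*, where each right-hand side begins and ends with a terminal [8].

Section 6 also needs the following theorems.

**Fact 1 (Sénizergues [20]).** Equivalence of DPDAs is decidable.

**Fact 2 (Harju and Karhumäki [11]).** It is decidable whether two multitape automata have the same number of accepting runs on every tuple. In particular, equivalence of unambiguous multitape automata is decidable.

**Fact 3 (Semenov [19]; see also [18]).** Given unambiguous CFGs $G$ and $G'$ with $\mathcal L(G)\subseteq\mathcal L(G')$, it is decidable whether $\mathcal L(G)=\mathcal L(G')$.

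## 3 k,l-Substitutable Languages

**Definition 2 (Yoshinaka [21]).** $L$ is *$k,l$-substitutable* if the implication displayed in Section 1 holds for all $v\in\Sigma^k$, $u\in\Sigma^l$ and $x_i,y_i,z_i\in\Sigma^*$ with $vy_1u\ne\lambda$ and $vy_2u\ne\lambda$.

Increasing $k$ or $l$ weakens the condition.

We use a known reformulation (see [14]). The *type* of a string $y$ is $y$ itself if $|y|<\max\{1,k+l\}$. Otherwise it is the pair consisting of the prefix of length $k$ and the suffix of length $l$. There are finitely many types, and the types of $x$ and $y$ determine that of $xy$. Then $L$ is $k,l$-substitutable if and only if any two strings of the same type with a common applicable context are congruent.

We write $y\sim y'$ if $y$ and $y'$ are congruent and have the same type.

**Lemma 1.** *Let $L$ be $k,l$-substitutable.*

1. *The strings to which a fixed context is applicable fall into finitely many $\sim$-classes.*
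2. *The contexts applicable to a fixed string fall into finitely many equivalence classes.*

*Proof.* In (1) there is at most one class for each type.

For (2), we may assume $k,l\ge1$. Fix $y$ and consider the contexts $\langle x,z\rangle$ applicable to it. Among those with $|x|\ge k$ and $|z|\ge l$, two that agree on the last $k$ letters of $x$ and the first $l$ letters of $z$ are equivalent, by Definition 2.

For each of the finitely many $x$ with $|x|<k$, the context $\langle xy,\lambda\rangle$ is applicable to $z$. By (1), $z$ lies in one of finitely many congruence classes, and $z\equiv z'$ makes $\langle x,z\rangle$ equivalent to $\langle x,z'\rangle$. The case $|z|<l$ is symmetric. □

## 4 A 1,1-Substitutable Context-Free Language That Is Not NTS

The goal of this section is our first main theorem.

**Theorem 1.** *There is a pre-NTS language that is $k,l$-substitutable for all $k,l\ge1$ and is not NTS.*

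The language describes closed walks in a tree, like the word problem of a free group. The difference is that a step of the walk is determined by two adjacent letters. A step that falls between two constituents therefore belongs to neither of them.

Let $T$ be the infinite tree in which every vertex has degree four, with distance $d$. Paths in $T$ have no repeated vertices. Regard $T$ as the universal cover of the complete bipartite graph $K_{4,4}$, with covering map $\pi$. Let $\Gamma$ be the group of all automorphisms $g$ of $T$ such that $\pi g=\varphi\pi$ for some automorphism $\varphi$ of $K_{4,4}$. We need two standard properties.

- (Γ1) The stabilizer of each vertex is finite.
- (Γ2) Any directed path with three edges is mapped onto any other by an element of $\Gamma$. In particular, $\Gamma$ is transitive on vertices.

Indeed, whenever $\varphi\pi(p)=\pi(q)$, the automorphism $\varphi$ has exactly one lift sending $p$ to $q$. This gives (Γ1). A path with three edges projects to a path on four distinct vertices of $K_{4,4}$. The automorphisms of $K_{4,4}$ are transitive on such directed paths, and lifting gives (Γ2).

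Fix a vertex $o$ and put $\delta(g)=d(o,go)$, so that $d(fo,f'o)=\delta(f^{-1}f')$. By (Γ1), the set

$$\Gamma_3=\{g\in\Gamma\mid\delta(g)\le3\}$$

is finite. List it as $h_0,\dots,h_{m-1}$, with subscripts in $\mathbb Z_m$.

Let $\Sigma=\mathbb Z_m\times\mathbb Z_m$. For a nonempty string $w=(i_1,j_1)\cdots(i_n,j_n)$, define

$$\mu(w)=h_{j_1+i_2}\,h_{j_2+i_3}\cdots h_{j_{n-1}+i_n},\qquad \operatorname{val}(w)=[i_1,\mu(w),j_n],$$

where $\mu(w)=1$ if $n=1$. We call $i_1$ and $j_n$ the *first* and *last index* of $w$. The map $\operatorname{val}$ is a homomorphism into the Rees matrix semigroup [17] on $\mathbb Z_m\times\Gamma\times\mathbb Z_m$ with product

$$[i,g,j]\cdot[i',g',j']=[i,\ g\,h_{j+i'}\,g',\ j'].$$

Our language is

$$L_\Gamma=\{\,w\in\Sigma^+\mid \operatorname{val}(w)=[0,1,0]\,\}.$$

### 4.1 Proof That the Language Is Substitutable and Pre-NTS

**Lemma 2.** *If $xyz\in L_\Gamma$ and $y\ne\lambda$, then $\operatorname{val}(y)$ is determined by $x$, $z$ and the first and last letters of $y$. Consequently $L_\Gamma$ is $1,1$-substitutable.*

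*Proof.* If $y$ begins with $a$ and ends with $b$, then $1=\mu(xyz)=\mu(xa)\,\mu(y)\,\mu(bz)$, which determines $\mu(y)$. So the first two premises of $1,1$-substitutability give $\operatorname{val}(vy_1u)=\operatorname{val}(vy_2u)$. Strings of equal value are congruent. □

The next grammar adapts the usual one for a group whose Cayley graph is tree-like (cf. Muller and Schupp [16]).

**Lemma 3.** *$L_\Gamma$ has a grammar that is pre-NTS and Clark-congruential.*

*Proof.* Let $V=\mathbb Z_m\times\Gamma_3\times\mathbb Z_m$ and $S=[0,1,0]$. The rules are $[i,1,j]\to(i,j)$ for all $i,j$, and $A\to A_1A_2$ for all $A,A_1,A_2\in V$ with $A=A_1\cdot A_2$. Put $\operatorname{val}(A)=A$ for $A\in V$. Applying a rule in either direction preserves the value of a string. It therefore suffices to show that every $w$ with $\operatorname{val}(w)\in V$ is derivable from $\operatorname{val}(w)$.

We use induction on the length of $w=a_1\cdots a_n$. The case $n=1$ is clear. For $n\ge2$, put $p_s=\mu(a_1\cdots a_s)\,o$. Then $\delta(\mu(a_s\cdots a_t))=d(p_s,p_t)$ for $s\le t$. In particular $d(p_s,p_{s+1})\le3$ and $d(p_1,p_n)\le3$. It is enough to find $s<n$ such that

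$$d(p_1,p_s)\le3\quad\text{and}\quad d(p_{s+1},p_n)\le3,$$

for then the induction hypothesis applies to $a_1\cdots a_s$ and $a_{s+1}\cdots a_n$.

If $p_1=p_n$, take $s=1$. Otherwise the path from $p_1$ to $p_n$ has a directed edge $(\xi,\xi')$ with $d(p_1,\xi)\le1$ and $d(\xi',p_n)\le1$. This edge separates $p_1$ from $p_n$. So for some $s$, the vertex $p_s$ lies on the side of $\xi$ and $p_{s+1}$ on the side of $\xi'$. Then $d(p_s,\xi)+1+d(\xi',p_{s+1})\le3$, and both inequalities follow. □

### 4.2 Proof That the Language Is Not NTS

Suppose that $G$ is an NTS grammar for $L_\Gamma$. By Lemma 2, $\mu$ takes only finitely many values on the phrases of $G$. Let

$$R=\max\{\,\delta(\mu(w))\mid w\text{ is a phrase of }G\,\}.$$

Choose a phrase $w_*\in\mathcal L(G,A_*)$ attaining the maximum, and put $g_*=\mu(w_*)$. Let $n=\lfloor R/2\rfloor+1$, so that

$$R<2n\le R+2.$$

We shall build a sentence that travels far along a path of $T$ and comes back. The NTS property lets us force any chosen disjoint copies of $w_*$ to be constituents. We place these copies so that, on the way out, a larger constituent can begin only at distance at least $n$ from the path. On the way back, it can end only at distance at least $n$ from the path. No constituent will then be able to join the two halves.

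A *move* is a pair $(p,q)$ of vertices, called its *entry* and *exit*, designated as one of two kinds:

- a *stop* has the form $(p,p)$;
- a *jump* has the form $(fo,fg_*o)$ with $f\in\Gamma$.

A *route* from $p_1$ to $q_M$ is a sequence of moves $(p_1,q_1),\dots,(p_M,q_M)$ that begins and ends with a stop, has no two consecutive jumps, and satisfies $d(q_s,p_{s+1})\le3$ for all $s<M$. A route ending at a vertex can be concatenated with a route starting there.

**Lemma 4.** *For every route with $p_1=q_M$, there is a sentence $u_1\cdots u_M\in L_\Gamma$ such that $u_s\in\Sigma$ for stops, $u_s=w_*$ for jumps, and*

$$\delta(\mu(u_s\cdots u_{s'}))=d(p_s,q_{s'})\quad\text{for all } s\le s'.$$

*Proof.* Choose $f_s,f'_s\in\Gamma$ with $f_so=p_s$ and $f'_so=q_s$, where $f'_s=f_s$ for a stop and $f'_s=f_sg_*$ for a jump. The first and last moves are stops at the same vertex, so we may take $f_M=f_1$.

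For each $s<M$ we have $(f'_s)^{-1}f_{s+1}=h_{c_s}$ for some $c_s\in\mathbb Z_m$. Choose the letters for the stops so that

$$(\text{last index of }u_s)+(\text{first index of }u_{s+1})=c_s\qquad(s<M).$$

This is possible because each index position occurs in at most one equation, and each equation involves a stop. Set the first index of $u_1$ and the last index of $u_M$ to $0$. The product defining $\mu(u_s\cdots u_{s'})$ now telescopes to $f_s^{-1}f'_{s'}$. For the whole string this is $1$. □

For adjacent vertices $\xi,\eta$ and $r\ge1$, let $H_r(\xi,\eta)$ be the set of vertices $p$ such that $d(\xi,p)\ge r$ and the path from $\xi$ to $p$ passes through $\eta$.

**Lemma 5.** *For every path $(\eta,\xi,\xi',\eta')$, there is a route from some $p\in H_n(\xi,\eta)$ to some $p'\in H_n(\xi',\eta')$ whose only entries are $p$ and $p'$.*

*Proof.* Extend the path from $o$ to $g_*o$ to a path of length $2n+1$ from $o$ to a vertex $o'$. Then $d(g_*o,o')=2n+1-R\le3$. By (Γ2), some $f\in\Gamma$ maps the middle three edges of this path onto $(\eta,\xi,\xi',\eta')$. Take the stop at $fo$, the jump $(fo,fg_*o)$, and the stop at $fo'$. □

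**Lemma 6.** *Let $1\le r\le n$. For all adjacent $\xi,\eta$ and all $p,p'\in H_r(\xi,\eta)$, there is a route from $p$ to $p'$ with all entries in $H_r(\xi,\eta)$.*

*Proof.* We use induction on $r$. The set $H_1(\xi,\eta)$ is connected, so stops suffice for $r=1$.

Assume the claim for some $r<n$. The set $H_{r+1}(\xi,\eta)$ is the union of the three sets $H_r(\eta,\zeta)$, where $\zeta\ne\xi$ is a neighbor of $\eta$. By the induction hypothesis we can move freely within each of them. It remains to pass from $H_r(\eta,\zeta)$ to $H_r(\eta,\zeta')$ for any two distinct such neighbors.

Take a neighbor $\zeta''\ne\eta$ of $\zeta'$, and apply Lemma 5 to $(\zeta,\eta,\zeta',\zeta'')$. The resulting route leads from $H_n(\eta,\zeta)\subseteq H_r(\eta,\zeta)$ to $H_n(\zeta',\zeta'')\subseteq H_r(\eta,\zeta')$, and has no entries elsewhere. □

**Lemma 7.** *Let $\xi_1,\dots,\xi_N$ be a path, let $\eta_t$ be a neighbor of $\xi_t$ off the path, and put $H^t=H_n(\xi_t,\eta_t)$.*

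1. *Some route from a vertex of $H^1$ to a vertex of $H^N$ has all its entries in $\bigcup_tH^t$.*
2. *Some route from a vertex of $H^N$ to a vertex of $H^1$ has all its exits in $\bigcup_tH^t$.*

*Proof.* For (1), apply Lemma 5 to each path $(\eta_t,\xi_t,\xi_{t+1},\eta_{t+1})$, and connect the resulting routes by Lemma 6 with $r=n$.

This argument uses nothing about $g_*$ except $\delta(g_*)=R$. So (1) also holds when jumps are defined by $g_*^{-1}$. Read such a route backwards, exchanging the entry and exit of each move. A jump $(fo,fg_*^{-1}o)$ becomes $(f'o,f'g_*o)$ with $f'=fg_*^{-1}$, and we obtain (2). □

*Proof of Theorem 1.* By Lemmas 2 and 3, it remains to derive a contradiction from the existence of $G$. Let $\rho$ be the maximum length of a right-hand side in $G$, and put

$$N=\rho(R+3)+2R+2.$$

Take a path $\xi_1,\dots,\xi_N$. Each $\xi_t$ has two distinct neighbors $\eta_t,\eta'_t$ off the path. For a vertex $p$, let $\tau(p)$ be the subscript of the nearest $\xi_t$. Note that $|\tau(p)-\tau(q)|\le d(p,q)$.

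Form a route $(p_1,q_1),\dots,(p_M,q_M)$ from four consecutive parts:

- (a) a route from Lemma 7(1) for the neighbors $\eta_t$;
- (b) stops along the path from the end of (a) to the start of (c);
- (c) a route from Lemma 7(2) for the neighbors $\eta'_t$;
- (d) stops along the path from the end of (c) to the start of (a).

We have $\tau=N$ throughout (b), and $\tau=1$ throughout (d).

Let $u_1\cdots u_M$ be the sentence given by Lemma 4. Replace $u_s$ by $A_*$ for each jump, one at a time. Since $G$ is NTS, the result is a sentential form of length $M$. Fix a derivation tree for this form, and number its $M$ leaves from left to right, ignoring nodes with empty yield. If a node covers the leaves $s,\dots,s'$, then $u_s\cdots u_{s'}$ is a letter or a phrase. Hence

$$d(p_s,q_{s'})\le R.\tag{1}$$

Fix a leaf $s_0$ in part (b), and descend to it from the root. At each node on the way, record $\tau(p_s)$, where $s$ is the first leaf of the node. The first recorded number is $1$ and the last is $N$. Passing to a child skips fewer than $\rho$ siblings. By (1), a skipped sibling covering $s,\dots,s'$ satisfies $d(p_s,p_{s'+1})\le R+3$. So consecutive recorded numbers differ by at most $\rho(R+3)$.

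Take the first node whose number is at least $R+2$, and let it cover $s,\dots,s'$. Then

$$R+2\le\tau(p_s)\le R+1+\rho(R+3)=N-R-1,$$

and (1) gives $2\le\tau(q_{s'})\le N-1$. Since $s\le s_0\le s'$, move $s$ belongs to (a) and move $s'$ belongs to (c). Therefore $p_s\in H_n(\xi_t,\eta_t)$ and $q_{s'}\in H_n(\xi_{t'},\eta'_{t'})$ for some $t,t'$.

These two sets lie in different branches off the path, even if $t=t'$. Thus $d(p_s,q_{s'})\ge2n>R$, contradicting (1). □

## 5 Deterministic Parsing of k,l-Substitutable Context-Free Languages

NTS languages are deterministic because a parser may reduce a right-hand side as soon as it sees one [4]. Theorem 1 rules out this argument for $k,l$-SCFLs in general, but the conclusion remains true.

**Theorem 2.** *For all $k,l\ge0$, every $k,l$-SCFL is deterministic.*

Let $L$ be a nonempty $k,l$-SCFL, with a grammar $G$ in Chomsky normal form. Let $\nu(y)$ be the $\prec$-least string congruent to $y$. We call $y$ *normal* if $\nu(y)=y$. Substrings of normal strings are normal. We call $y$ *live* if some context is applicable to it.

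By Lemma 1(1), the nondecreasing function

$$F(b)=\max\{\,|\nu(y)|\mid\text{some context of length at most $b$ is applicable to }y\,\}$$

takes finite values. We fix constants in the following order.

- Choose $b_0$ so that every phrase has an applicable context of length at most $b_0$. Put $c=F(b_0)$. Then $|\nu(w)|\le c$ for every phrase $w$.
- Call $y$ *small* if $|\nu(y)|\le2c$. Small strings form finitely many congruence classes. Choose $b_1$ so that every live small string has an applicable context of length at most $b_1$.
- Put $K=F(b_0+b_1+c)+1$.

The parser keeps a stack of blocks of length $K$ and a normal string $t$, called the *buffer*.

> **Algorithm 1.** Parser for $L$
>
> Start with an empty stack and $t=\lambda$. For each input letter $a$:
> 1. Set $t:=\nu(ta)$.
> 2. If $|t|=K+2c+1$, remove the first $K$ letters from $t$ and push them as one block.
> 3. While $|t|\le2c$ and the stack is nonempty, pop the top block $p$ and set $t:=\nu(pt)$.
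>
> Accept if and only if the stack is empty and $t\in L$.

After each round we have $|t|\le K+2c$. So $\nu$ and membership in $L$ are needed for finitely many strings only, and Algorithm 1 describes a DPDA.

### 5.1 Proof That the Parser Accepts Only Sentences

Read the stack from bottom to top and append the buffer. Each operation keeps this string congruent to the input read so far. If the parser accepts, the input is therefore congruent to an element of $L$, and so belongs to $L$.

### 5.2 Proof That the Parser Accepts Every Sentence

We have to show that a block, once pushed, is eventually popped.

**Lemma 8.** *Let $pt$ be normal, with $|p|=K$ and $|t|=2c+1$. If $pty$ is live and small, then $ty'$ is small for some prefix $y'$ of $y$.*

*Proof.* Take $x,z$ with $xptyz\in L$ and $|xz|\le b_1$, and fix a derivation tree of this sentence. Consider the nonterminal nodes whose yield begins within $t$ and contains the last letter of $t$. Take the highest one. It is not the root, and the yield of its parent begins before $t$. So it is a right child.

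Write its yield as $t_2y'$, where $t=t_1t_2$ and $y'$ is a prefix of $yz$. Its left sibling has yield $qt_1$, where $q$ is a nonempty suffix of $xp$.

The string $pt_1$ is normal and has length at least $K$. By the choice of $K$, no context of length at most $b_0+b_1+c$ is applicable to it. We use this twice.

First, suppose that $q=x_2p$ for a suffix $x_2$ of $x$. Then $x_2pt_1$ is a phrase, so $pt_1$ has an applicable context of length at most $b_0+b_1$. This is impossible. Hence $qt_1$ is a substring of $pt$. It is thus a normal phrase, and $|t_1|\le c$.

Second, suppose that $y'=yz_1$ with $z=z_1z_2$. Then $x\,pt_1\,\nu(t_2y')\,z_2\in L$, so $pt_1$ has an applicable context of length at most $b_1+c$. This is also impossible. Hence $y'$ is a prefix of $y$.

Finally, $ty'\equiv t_1\nu(t_2y')$, and the latter string has length at most $2c$. □

**Lemma 9.** *On every live small input, Algorithm 1 finishes with an empty stack.*

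*Proof.* We use induction on the length of the input $w$. Suppose that the final stack is nonempty, and consider the moment when its bottom block $p$ was pushed. Let $w=w_1y$, where $w_1$ had been read at that moment, and let $t$ be the buffer just after the push. Then $pt=\nu(w_1)$ and $|t|=2c+1$.

Since $pty\equiv w$, Lemma 8 gives a prefix $y'$ of $y$ such that $ty'$ is small. This string is live, being a substring of $pty$. It is shorter than $w$, since $|t|<|pt|\le|w_1|$.

Consider a second run, on input $ty'$. After reading $t$ it has an empty stack and buffer $t$, because all prefixes of $t$ are normal and too short to cause a push. By the induction hypothesis, it finishes with an empty stack. Its final buffer is then $\nu(ty')$, of length at most $2c$.

While reading $y'$, the first run performs the same operations as the second, with $p$ lying underneath. This continues until the second run first has an empty stack and a buffer of length at most $2c$. At that point the first run pops $p$, contrary to the choice of $p$. □

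Every sentence is a phrase, and so is live and small. By Lemma 9 the parser finishes on it with an empty stack. The buffer is then congruent to the sentence, and the parser accepts. This proves Theorem 2.

## 6 Deciding k,l-Substitutability

For arbitrary CFGs, $k,l$-substitutability is undecidable [21]. By Theorem 2, we lose no $k,l$-SCFL if we restrict attention to unambiguous grammars. This restriction removes the undecidability.

**Theorem 3.** *Given $k,l\ge0$ and an unambiguous CFG $G$, it is decidable whether $\mathcal L(G)$ is $k,l$-substitutable.*

We first treat a nonempty language $L$ given by a DPDA. The sets $\{x\#z\mid xyz\in L\}$ for fixed $y$, and $\{y\mid xyz\in L\}$ for fixed $x,z$, are effectively deterministic. By Fact 1, congruence of strings and equivalence of contexts are therefore decidable (cf. [12]).

Our plan is to discard reducible strings and contexts, after which applicability can be recognized by a two-tape automaton. Autebert and Boasson [2] and Kanazawa and Kappé [12] use a reduction of this kind to compare the contexts of two fixed strings. Here the strings must vary as well, so we also reduce a context at its two outer ends simultaneously.

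### 6.1 Reduction to a Two-Tape Automaton

Encode the context $\langle x,z\rangle$ by the *marked string* $z\#x$. For marked strings, let $s\sim s'$ mean that they encode equivalent contexts.

Replacing a substring by a $\sim$-equivalent one preserves the $\sim$-class of a marked or unmarked string. For an unmarked substring this is immediate. For a marked one, observe that $uz\#xv$ is applicable to $y$ exactly when $z\#x$ is applicable to $vyu$.

For $c\ge1$, let $I_c$ be the set of unmarked strings in which no substring of length at most $c$ is $\sim$-equivalent to a shorter string. Let $J_c$ be the corresponding set of marked strings. Both sets are regular and computable from $c$. Every string is $\sim$-equivalent to a member of $I_c$ or $J_c$. With a new letter $\diamond$, put

$$C=\{\,z\#x\mid xz\in L\,\},\qquad L_c=\{\,y\diamond s\mid y\in I_c,\ s\in J_c,\ ys\in C\,\}.$$

Thus $C$ consists of the cyclic shifts of the strings of $L\#$, and $ys\in C$ says that $s$ is applicable to $y$.

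The usual construction for cyclic shifts [15] gives an unambiguous grammar for $C$. Start from an unambiguous grammar for $L$ in Chomsky normal form. Add a nonterminal $\bar A$ for each $A$, a new start symbol $S'$, and the following rules:

- $S'\to\#S$ and $\bar S\to\#$;
- $S'\to a\bar A$ for each rule $A\to a$;
- $\bar A_1\to A_2\bar A$ and $\bar A_2\to\bar AA_1$ for each rule $A\to A_1A_2$.

For $z\ne\lambda$, a derivation tree of $z\#x$ is a derivation tree of $xz$ rerooted at the first letter of $z$. So the new grammar is unambiguous.

Now allow an optional $\diamond$ before each terminal, and intersect with $I_c\diamond J_c$. We obtain an unambiguous grammar $G_c$ for $L_c$ in Chomsky normal form. For each of its nonterminals, either all the derived strings contain $\diamond$ or none does. In the latter case we call the nonterminal *plain*.

We call $c$ *good* if every plain nonterminal of $G_c$ generates a finite language. This property of $c$ is decidable.

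**Lemma 10.** *If $L$ is $k,l$-substitutable, then some $c$ is good.*

*Proof.* Let $G'$ be a grammar for $C$ in double Greibach normal form, with right-hand sides of length at most $\rho$. For each nonterminal $A$, choose terminal strings $u,v$ with $u\,\mathcal L(G',A)\,v\subseteq C$. Recall that $C$ is closed under cyclic shifts. So if $vu$ is marked, it is applicable to all of $\mathcal L(G',A)$. Otherwise all strings of $\mathcal L(G',A)$ are marked and applicable to $vu$. By Lemma 1, the phrases of $G'$ fall into finitely many $\sim$-classes.

Choose $c_0\ge1$ such that every phrase longer than $c_0$ is $\sim$-equivalent to a shorter string, and put $c=\rho c_0$. A phrase longer than $c_0$ contains a phrase whose length is greater than $c_0$ and at most $c$. Therefore no string of $I_c\cup J_c$ contains a phrase of $G'$ longer than $c_0$.

Let $B$ be a plain nonterminal of $G_c$. Erasing $\diamond$ from a context of $B$ gives strings $u,v$ with $u\,\mathcal L(G_c,B)\,v\subseteq C$. Take $w\in\mathcal L(G_c,B)$, and note that it is a substring of a string in $I_c\cup J_c$.

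Consider a derivation tree of $uwv$ in $G'$. If the yield of an internal node is not inside $w$, then its first or last child is a leaf in $u$ or $v$. So there are at most $|uv|$ such nodes. It follows that $w$ is a concatenation of at most $\rho|uv|+1$ phrases and letters. Each has length at most $c_0$, so $|w|$ is bounded independently of $w$. □

**Lemma 11.** *Given a good $c$ and a type $\theta$, one can construct an unambiguous two-tape automaton for*

$$E_\theta=\{\,(y,s^R)\mid y\diamond s\in L_c,\ y\text{ has type }\theta\,\}.$$

*Proof.* Use the nonterminals of $G_c$ that are not plain as states, with the start symbol as the initial state. Their rules have the forms $A\to\diamond$, $A\to BA'$ and $A\to A'B$, where $B$ is plain.

For a rule of the first form, make $A$ final. For a rule of the second form and each of the finitely many $w\in\mathcal L(G_c,B)$, add a chain of transitions from $A$ to $A'$ that reads $w$ on the first tape. For the third form, read $w^R$ on the second tape instead.

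Accepting runs correspond bijectively to derivation trees of $G_c$, so the automaton is unambiguous. Finally take the product with a deterministic finite automaton that checks the type on the first tape. □

### 6.2 Proof That Substitutability Is Decidable

**Lemma 12.** *It is decidable whether a given DPDA accepts a $k,l$-substitutable language.*

*Proof.* The empty language can be detected first. Otherwise, search in parallel for a violation of Definition 2 and for a good $c$. By Lemma 10, one search succeeds. A violation settles the question, so suppose that a good $c$ is found.

For each type $\theta$ and $i=1,2$, let

$$Q_{\theta,i}=\{\,(y_1,y_2,r_1,r_2)\mid (y_1,r_1),\ (y_2,r_1),\ (y_i,r_2)\in E_\theta\,\}.$$

Every string and every context has a $\sim$-equivalent representative in $I_c$ or $J_c$. Hence $L$ is $k,l$-substitutable if and only if $Q_{\theta,1}\subseteq Q_{\theta,2}$ for all $\theta$. Exchanging $y_1$ and $y_2$ exchanges the two relations, so this inclusion is equivalent to equality. By Fact 2, it suffices to construct unambiguous four-tape automata for them.

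Suppose that two unambiguous multitape automata have exactly one tape in common. Run them together. They read each letter of the common tape simultaneously, and read their private tapes separately. In each stretch of private transitions, require those of the first automaton to precede those of the second. One additional bit of state enforces this order.

Accepting runs of the combined automaton correspond bijectively to pairs of accepting runs that agree on the common tape. It is therefore unambiguous, and it recognizes the conjunction of the two relations.

Apply this construction to the conditions $(y_1,r_1)\in E_\theta$ and $(y_2,r_1)\in E_\theta$, which share only $r_1$. Apply it again to the result and the condition $(y_i,r_2)\in E_\theta$, which share only $y_i$. This gives the automaton for $Q_{\theta,i}$. □

*Proof of Theorem 3.* Search for a violation of Definition 2 in $\mathcal L(G)$. In parallel, search for a DPDA accepting a language $L'\subseteq\Sigma^+$, together with finite sets $W_A\subseteq\Sigma^*$ for $A\in V$, that pass the following tests in order. Here $W_a=\{a\}$ for $a\in\Sigma$.

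1. $L'$ is $k,l$-substitutable.
2. $W_S\subseteq L'$, and for each rule $A\to X_1\cdots X_n$, every string of $W_{X_1}\cdots W_{X_n}$ is congruent with respect to $L'$ to a string of $W_A$.
3. $\mathcal L(G)=L'$.

Test 1 is decidable by Lemma 12, and test 2 by Fact 1. If test 2 is passed, induction on derivations shows that each string of $\mathcal L(G,A)$ is congruent to a string of $W_A$. So $\mathcal L(G)\subseteq L'$, and Fact 3 decides test 3.

If the second search succeeds, $\mathcal L(G)$ is $k,l$-substitutable. Conversely, suppose that $\mathcal L(G)$ is $k,l$-substitutable. Theorem 2 supplies a DPDA for it. By Lemma 1, each $\mathcal L(G,A)$ meets finitely many congruence classes, and we can let $W_A\subseteq\mathcal L(G,A)$ contain one representative of each. These choices pass all three tests. Thus exactly one of the two searches succeeds. □

### 6.3 Grammars for the Class

Let $\mathbb R_{k,l}$ be the set of LR(1) grammars that generate nonempty $k,l$-substitutable subsets of $\Sigma^+$.

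**Corollary 1.** *$\mathbb R_{k,l}$ is decidable, and its grammars generate exactly the nonempty $k,l$-SCFLs.*

*Proof.* The LR(1) property is decidable and implies unambiguity, and every deterministic language has an LR(1) grammar [13]. Apply Theorems 2 and 3. □

The learner of [21] can output hypotheses that lie outside the target class [21, Example 1]. Corollary 1 shows that this can be avoided.

**Corollary 2.** *The nonempty $k,l$-SCFLs are identifiable in the limit from positive data [10] by a learner whose hypotheses all belong to $\mathbb R_{k,l}$ and generate the data seen so far. Its final hypothesis depends only on the target language.*

*Proof.* Enumerate $\mathbb R_{k,l}$ as $G_1,G_2,\dots$. From $G_i$ one can compute a finite set $K_i\subseteq\mathcal L(G_i)$ such that every $k,l$-substitutable language including $K_i$ includes $\mathcal L(G_i)$. This is the characteristic set of [21, Sections 4.1 and 4.2].

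After $n$ examples forming the set $D$, output the first $G_i$ with $i\le n$ and $K_i\subseteq D\subseteq\mathcal L(G_i)$. If there is none, output a fixed LR(1) grammar for $\Sigma^+$.

Let $G_j$ be the first grammar for the target $L$. It satisfies the condition from some point on. For $i<j$, either $K_i\not\subseteq L$ or $\mathcal L(G_i)\subsetneq L$. In both cases $G_i$ fails the condition from some point on. □

## 7 Discussion

The analogy with reversible languages that motivated the $k,l$-SCFLs extends to their machines: both hierarchies are described by decidable sets of deterministic automata. The expected connection with NTS grammars, on the other hand, breaks down at $k=l=1$. Yoshinaka's polynomial-time learner thus identifies languages that no learner with NTS hypotheses can represent. This removes one of the grounds on which [21] doubted that his learner could lead to a more powerful PAC learner.

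The proof of Theorem 2 uses substitutability only through Lemma 1(1). It applies to every context-free language in which each context is applicable to finitely many congruence classes. In particular it covers substitutability relative to any finite semigroup typing, as studied by Kuriyama [14]. It does not cover all Clark-congruential languages, so the question of their determinism [12] remains open.

Our counterexample needs a letter on each side of a boundary to determine the step taken there. The NTS conjecture therefore remains open for $k=0$ or $l=0$, which includes Clark and Eyraud's original case. By Theorem 2, any counterexample there must be deterministic.

Finally, Corollary 1 characterizes the class by a decision procedure rather than by a simple restriction on rules, and we have no complexity bound for that procedure. Likewise, Corollary 2 makes no claim of efficiency, in contrast to Clark's learner of canonical grammars for a subclass of the substitutable languages [6]. It would be interesting to know whether a deterministic parser for a $k,l$-SCFL can be learned with bounds on time and data like those of [21].
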